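# Optimal Regret Bounds for Adversarially Partitioning Experts with Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partitioning experts problem, each of $n$ points cuts a $d$-dimensional box along $d$ axis-parallel hyperplanes. The $N=(n+1)^d$ cells are experts that inherit their parents' losses. Under full information, random points are much easier than adversarial ones. We ask whether this remains true when the learner reads only $M$ losses per round, and determine both minimax regrets up to absolute constants.

For every $d\ge2$, adversarial points give regret $\Theta(\sqrt{T(dn+N/M)})$. Under bandit feedback this is $\Theta(\sqrt{NT})$, the same as for random points or $N$ fixed arms. The result depends on the product structure of the cells. We also determine the minimax regret of general branching experts in terms of their number, their branching product and $M$. Under bandit feedback, it can exceed that of a grid with the same parameters by an unbounded factor.

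## 1. Introduction

In prediction with expert advice, a learner picks an expert in each of $T$ rounds and is compared with the best expert in hindsight. Gofer et al. (2013) allowed an expert to split into clones that inherit its cumulative loss. Their bounds involve the final number of experts $N$ and a *branching product*. We write $\Pi$ for an upper bound on the product of the numbers of children along any branch.

Anonymous (2024) and Datta et al. (2025) study a geometric case in which the experts are the cells cut out by axis-parallel hyperplanes through i.i.d. points. Under full information the randomness matters: $n$ random points lead to regret of order $\sqrt{dT\ln(n+1)}$, whereas $n$ adversarial points force $\sqrt{dnT}$. We ask:

> What is the randomness of the points worth to a learner who can read the losses of only $M$ cells per round?

The table gives the minimax value of $R_T^2/T$, where $R_T$ is the regret, up to absolute constants. The upper bounds hold for all $T$, and the lower bounds for $T\ge N\log_2N$.

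| Environment | Minimax $R_T^2/T$ |
|---|---|
| $n$ random points, any $d$ | $\ln N+N/M$ |
| **$n$ adversarial points, $d\ge2$** | $dn+N/M$ |
| $n$ adversarial points, $d=1$ | $n+(N/M)\ln N$ |
| arbitrary splits with parameters $N,\Pi$ | $\ln\Pi+(N/M)\ln\big(2+\log_2(\Pi/N)\big)$ |

The second row is our main result. In dimension two or more, randomness is worth only a constant factor whenever $M\le N/(dn)$.

The last row shows that this cannot be deduced from $N$ and $\Pi$. An adversarial grid has $\Pi=2^{dn}$, and for $n\ge 2$ a general tree with these parameters forces an extra factor of order $\sqrt{\ln(dn)}$ under bandit feedback. Even trees with $\Pi=N^2$ force an extra $\sqrt{\ln\ln N}$. We remove the factor for grids with a new regularizer that couples each cell to its row and its column.

### 1.1. Motivation

Partitioning experts were introduced to model the tuning of confidence thresholds in hierarchical inference (Moothedath et al., 2023). With several thresholds, the number of configurations grows quickly, and a device may be able to evaluate only a few per sample. Confidence values can also drift or be correlated. It is therefore useful to know when the i.i.d. assumption can be dropped at no cost.

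### 1.2. Related Work

The closest work is Gofer et al. (2013). They obtain regret $O(\sqrt{T\ln\Pi})$ under full information. Their bandit algorithm is a variant of Exp3 whose guarantee, when tuned to $N$ and $\Pi$, has order $\sqrt{NT\ln\Pi}$. On an adversarial grid this is $\sqrt{dnNT}$. We remove the factor $\sqrt{dn}$ for $d\ge2$. For general trees we replace $\ln\Pi$ by a doubly logarithmic factor, which is optimal.

Seldin et al. (2014) study $M$ observations per round for a fixed set of experts. Mourtada and Maillard (2017) treat growing sets under full information. Martin et al. (2022) treat bandits on a fixed, known tree.

We use several established tools: square-root potentials (Audibert and Bubeck, 2009), sums of regularizers (Bubeck et al., 2018), dilation of a regularizer by a marginal (Hoda et al., 2010), and the classical Bose–Einstein entropy. Our lower bound withdraws an expert's advantage once the learner has examined it often enough. A device of this kind appears in Marinov and Zimmert (2021).

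## 2. Partitioning Experts with Limited Feedback

Initially there is one expert. Round $t$ has three steps.

1. The environment makes and announces any number of *splits*. A split replaces an expert by $k\ge2$ children. Let $\mathcal B_t$ be the resulting set of experts.
2. The environment fixes $l_t\in[0,1]^{\mathcal B_t}$.
3. The learner chooses an expert $I_t$ and a set $O_t\ni I_t$ with $|O_t|\le M$. It pays $l_t(I_t)$ and sees $l_t$ on $O_t$.

The environment's moves in round $t$ are functions of a random seed $\omega$ and of $(I_s,O_s)_{s<t}$. The seed is independent of the learner's randomness. A *lineage* is a sequence $\gamma_t\in\mathcal B_t$ in which $\gamma_t$ is a function of the same data and equals or descends from $\gamma_{t-1}$. The regret is
$$R_T=\sup_\gamma\ \mathbb E\sum_{t=1}^T\big(l_t(I_t)-l_t(\gamma_t)\big).$$
If the environment ignores the learner's moves, this is the expected regret to the best final expert under perfect cloning. Otherwise it is a pseudo-regret.

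The first expert has *share* $\pi=1$, and each of the $k$ children of an expert $e$ has share $\pi_e/k$. We consider three classes of environments, whose size parameters are known to the learner.

- **Adversarial partition.** The experts are the cells of a box. At most $n_k-1$ hyperplanes orthogonal to axis $k$ are placed arbitrarily, where $n_k\ge2$. Put $N=\prod_kn_k$, $m=\sum_k(n_k-1)$ and $n_*=\max_kn_k$. The case of $n$ points has $n_k=n+1$ for all $k$.
- **Stochastic partition.** The seed contains $n$ i.i.d. points from an unknown distribution with continuous marginals. The environment chooses when to release the next point and does not see it beforehand. Lineages may depend on all the points. Here $N=(n+1)^d$.
- **Adversarial branching.** Any splits are allowed, provided that there are at most $N$ experts and all shares are at least $1/\Pi$. The relevant range is $2\le N\le\Pi\le2^{N-1}$.

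All upper bounds use the algorithm below. Its potential $\Psi$ depends on the current experts. It is concave and continuous on nonnegative vectors, and differentiable on positive ones.

> **Algorithm 1: $\mathrm{Hed}_\Psi$, with parameters $\eta,\beta>0$**
>
> Start with $\hat L=0$. In each round $t$:
> 1. Give each new child its parent's value of $\hat L$.
> 2. Let $p_t$ minimize $\langle p,\hat L\rangle+\eta^{-1}\mathrm{KL}(p\|\pi)-\beta\Psi(p)$ over distributions on $\mathcal B_t$.
> 3. Draw $J_1,\dots,J_M$ independently from $p_t$. Play $J_1$ and observe all of them.
> 4. Add $\hat l_t(e)=l_t(e)\,|\{k:J_k=e\}|/(Mp_t(e))$ to $\hat L(e)$ for every $e$.

The entropy term makes every coordinate of $p_t$ positive. Let $\Phi$ denote the minimum value in step 2, viewed as a function of the current experts and of $\hat L$. Let $\Delta$ be the total decrease of $\Phi$ caused by splits.

Suppose that some splits change $\Psi$ to $\Psi'$. For a distribution $q$ on the new experts, let $\bar q$ merge the children back into their parents. Merging preserves $\langle q,\hat L\rangle$ and does not increase the relative entropy to the shares. Therefore
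$$\text{decrease of }\Phi\ \le\ \beta\sup_q\big[\Psi'(q)-\Psi(\bar q)\big].\tag{1}$$

Within a round, write $p=p_t$. For another distribution $q$, put
$$z_e=\sqrt{q_e/p_e},\qquad D_\Psi(q,p)=\Psi(p)+\langle\nabla\Psi(p),q-p\rangle-\Psi(q).$$
Also put $\zeta_e=p_e(\hat l_t(e)-l_t(e))$. The $M$ draws are independent, so every set $S$ of experts satisfies
$$\mathbb E\Big(\sum_{e\in S}\zeta_e\Big)^2\le\frac{p(S)}M,\tag{2}$$
where the expectation is over these draws. Call $\Psi$ *$V$-stable* if, for every positive $p$, every loss vector and every $\beta>0$,
$$\mathbb E\sup_q\Big[2\sum_e\zeta_e(1-z_e)-\beta D_\Psi(q,p)\Big]\le\frac V{\beta M}.$$
We will verify stability using (2) and the inequality
$$2as-\tfrac12\kappa s^2\le2a^2/\kappa\qquad(\kappa>0).\tag{3}$$

**Lemma 1** *Let $\Psi$ be $V$-stable, let $\Psi_0$ be its value on the single initial expert, and let $\delta_e$ be the point mass at $e$. Suppose that, at the end of the game and for all $\eta,\beta$,*
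$$\mathbb E\max_e\ln(1/\pi_e)\le\Gamma,\qquad \mathbb E\big[\Psi_0-\min_e\Psi(\delta_e)+\Delta/\beta\big]\le W.$$
*Then $\eta=\sqrt{\Gamma/T}$ and $\beta=\sqrt{VT/(MW)}$ give*
$$R_T\le2\sqrt{\Gamma T}+2\sqrt{VWT/M}.$$

**Proof** Let $\Phi$ and $\Phi^+$ be the values before and after step 4. First-order optimality of $p$ gives
$$\langle p,\hat l_t\rangle-(\Phi^+-\Phi)=\sup_q\Big[\sum_ep_e\hat l_t(e)(1-z_e^2)-\eta^{-1}\mathrm{KL}(q\|p)-\beta D_\Psi(q,p)\Big].$$
Use $1-z^2\le2(1-z)$, and then write $p_e\hat l_t(e)=p_el_t(e)+\zeta_e$. Since $\mathrm{KL}(q\|p)\ge\sum_ep_e(1-z_e)^2$, we have
$$2\sum_ep_el_t(e)(1-z_e)-\eta^{-1}\mathrm{KL}(q\|p)\le\eta.$$
By stability, the expected supremum is at most $\eta+V/(\beta M)$.

Initially $\Phi=-\beta\Psi_0$. At the end, for every lineage $\gamma$,
$$\Phi\le\sum_t\hat l_t(\gamma_t)+\eta^{-1}\ln(1/\pi_{\gamma_T})-\beta\Psi(\delta_{\gamma_T}).$$
Given $\omega$ and the earlier draws, $p_t$, $l_t$ and $\gamma_t$ are fixed and $\hat l_t$ is unbiased. Telescoping over rounds and splits gives
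$$R_T\le\Gamma/\eta+\eta T+\beta W+VT/(\beta M).$$
Substituting $\eta$ and $\beta$ completes the proof. ■

Two of our potentials use the Bose–Einstein entropy
$$g(x)=(1+x)\ln(1+x)-x\ln x.$$
It is increasing and concave, with $g(0)=0$ and $g'(x)=\ln(1+1/x)$. It satisfies $g(x)\le1+\ln(1+x)$ and $g(x)\le2\sqrt x$.

**Lemma 2** *Let $\psi(x)=w\,g(Kx/w)$, where $w\ge1$ and $K>0$. For scalars $p>0$ and $z\ge0$,*
$$D_\psi(pz^2,p)\ge\frac{p}{2(p+1/K)}(1-z)^2.$$

**Proof** We have
$$-\psi''(x)=\frac1{x(x/w+1/K)}\ge\frac1{x(x+1/K)}.$$
Put $\kappa=p/(p+1/K)$. For $x\le p$, the right side is at least $\kappa/p^2$. Hence $z\le1$ gives $D_\psi\ge\frac\kappa2(1-z^2)^2\ge\frac\kappa2(1-z)^2$.

For $x\ge p$, the right side is at least $\kappa/x^2$. Hence $z\ge1$ gives $D_\psi\ge\kappa(z^2-1-2\ln z)\ge\kappa(z-1)^2$. ■

## 3. Adversarially Partitioning Experts

Divide the axes into two groups, one of which may be empty. Let $A$ and $B$ be the products of the $n_k$ over the two groups, so that $AB=N$. The current cells form a matrix with at most $A$ rows and $B$ columns. Each hyperplane acts as a sequence of row splits or of column splits. A row split replaces every cell of one row by two children, and a column split does the same for a column.

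For a distribution $p=(p_{ij})$ with row sums $r_i$ and column sums $c_j$, define
$$u_i=\sum_j\sqrt{c_jp_{ij}},\qquad v_j=\sum_i\sqrt{r_ip_{ij}},\qquad H(x)=\int_0^x\min\{1,s^{-3}\}\,ds.$$
The function $H$ is increasing, concave and bounded by $3/2$. Our potential is
$$\Psi(p)=B\sum_iH(\sqrt A\,u_i)+A\sum_jH(\sqrt B\,v_j)+\sum_ig(Ar_i)+\sum_jg(Bc_j).\tag{4}$$
It is nonnegative. It is also concave, because $u_i$ and $v_j$ are sums of geometric means of linear functions.

The first sum cannot increase when a column splits, and the bound on $H$ limits its increase when a row splits. Bounding $H$ weakens the curvature in heavy rows. Enough remains for every cell whose column is at least as heavy as its row, in the sense that $Bc_j\ge Ar_i$. The second sum covers the other cells.

**Lemma 3** *The potential (4) satisfies*
$$\Psi_0+\Delta/\beta\le3AB+Ag(A)+Bg(B).$$

**Proof** Let row $i$ split into $i'$ and $i''$. We compare the four sums in $\Psi'(q)$ with those in $\Psi(\bar q)$.

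The column sums agree, so the fourth sum is unchanged. In the first sum, the other rows are unchanged and $u_{i'}(q)\le u_i(\bar q)$. The remaining row $i''$ contributes at most $3B/2$. In the same way, the third sum increases by at most $g(A)$.

For the second sum, Cauchy–Schwarz gives
$$\sqrt{r_{i'}q_{i'j}}+\sqrt{r_{i''}q_{i''j}}\le\sqrt{(r_{i'}+r_{i''})(q_{i'j}+q_{i''j})},$$
where the row sums are those of $q$. Thus $v_j(q)\le v_j(\bar q)$ for every $j$, and the second sum does not increase.

By (1), each of the at most $A-1$ row splits adds at most $3B/2+g(A)$ to $\Delta/\beta$. Symmetrically, each of the at most $B-1$ column splits adds at most $3A/2+g(B)$. Finally, $\Psi_0$ is at most the sum of these two quantities. ■

**Lemma 4** *The potential (4) is $16$-stable.*

**Proof** Step 1: we bound $D_\Psi$ from below. Let $r_i,c_j$ be the marginals of $p$, and put
$$x_i=\sqrt{r_i(q)/r_i},\qquad y_j=\sqrt{c_j(q)/c_j}.$$
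For $f(p)=\sqrt{c_jp_{ij}}$, direct calculation gives
$$D_f(q,p)=\sqrt{c_jp_{ij}}\Big(\frac{y_j^2+z_{ij}^2}2-y_jz_{ij}\Big)=\tfrac12\sqrt{c_jp_{ij}}\,(y_j-z_{ij})^2.$$
Concavity of $H$ gives $D_{H\circ F}(q,p)\ge H'(F(p))D_F(q,p)$ for every $F\ge0$ that is differentiable at $p$. Also, $u_i\le\sqrt{r_i}$ by Cauchy–Schwarz, and $H'$ is nonincreasing. Together with Lemma 2, these facts yield
$$\begin{aligned}2D_\Psi(q,p)\ge{}&\sum_{i,j}a_{ij}(y_j-z_{ij})^2+\sum_j\frac{c_j}{c_j+1/B}(1-y_j)^2\\&+\sum_{i,j}b_{ij}(x_i-z_{ij})^2+\sum_i\frac{r_i}{r_i+1/A}(1-x_i)^2,\end{aligned}\tag{5}$$
where
$$a_{ij}=B\sqrt{Ac_jp_{ij}}\,\min\{1,(Ar_i)^{-3/2}\},\qquad b_{ij}=A\sqrt{Br_ip_{ij}}\,\min\{1,(Bc_j)^{-3/2}\}.$$

Step 2: let $E=\{(i,j):Ar_i\le Bc_j\}$. We claim that
$$\sum_{(i,j)\in E}\frac{p_{ij}}{a_{ij}}\le2.\tag{6}$$
In each column, $\sum_i\sqrt{p_{ij}/c_j}\le\sqrt A$. Hence the rows with $Ar_i\le1$ contribute at most
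$$\frac1{B\sqrt A}\sum_j\sum_i\sqrt{p_{ij}/c_j}\le1.$$

Now fix a row with $Ar_i>1$ and put $s=Ar_i/B$. Its cells in $E$ lie in columns with $c_j\ge s$, and there are at most $1/s$ such columns. By Cauchy–Schwarz, this row contributes
$$s\sqrt{r_i}\sum_{j:c_j\ge s}\sqrt{p_{ij}/c_j}\ \le\ s\,r_i\Big(\sum_{j:c_j\ge s}\frac1{c_j}\Big)^{1/2}\le r_i.$$
Summing over these rows proves (6).

Step 3: for $(i,j)\in E$, write $1-z_{ij}=(y_j-z_{ij})+(1-y_j)$. Apply (3) to each term, using the first line of (5). The cells in $E$ then contribute at most
$$\frac2\beta\Bigg[\sum_{(i,j)\in E}\frac{\zeta_{ij}^2}{a_{ij}}+\sum_j\frac{c_j+1/B}{c_j}\Big(\sum_{i:(i,j)\in E}\zeta_{ij}\Big)^2\Bigg]$$
to the supremum in the definition of stability. By (2) and (6), the expectation of this quantity is at most $\frac2{\beta M}(2+2)$.

Cells outside $E$ satisfy $Bc_j<Ar_i$. The symmetric argument, using the second line of (5), gives the same bound for them. ■

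**Theorem 5** *For adversarial partitions, $\mathrm{Hed}_\Psi$ with potential (4) and a suitable grouping of the axes satisfies*
$$R_T\le2\sqrt{mT}+8\sqrt{\frac TM\Big(7N+n_*\big(1+\ln(1+n_*)\big)\Big)}.$$
*For $n$ adversarial points in dimension $d\ge2$, it satisfies*
$$R_T\le2\sqrt{dnT}+22\sqrt{NT/M}.$$

**Proof** A hyperplane halves each share at most once. By Lemmas 3 and 4, we may apply Lemma 1 with $\Gamma=m$, $V=16$ and $W=3N+Ag(A)+Bg(B)$. Note that $xg(x)\le2x^{3/2}\le2N$ whenever $x\le N^{2/3}$.

If $n_*\ge N^{1/3}$, put an axis with $n_k=n_*$ alone in the first group. Then $A=n_*$ and $B\le N^{2/3}$. Otherwise, add axes to the first group until $A$ first reaches $N^{1/3}$. Then $A,B\le N^{2/3}$. In both cases $W\le7N+n_*g(n_*)$, which proves the first bound.

For the second bound, use groups of $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ axes. Since $d\ge2$, we have $A,B\le N^{2/3}$, and so $W\le7N$. ■

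With unequal numbers of cuts, the logarithm is thus absorbed as soon as the other axes together can create $\ln n_*$ cells.

## 4. Stochastically Partitioning Experts

The next bound allows arbitrary dependence between the coordinates of a point.

**Theorem 6** *For stochastic partitions, $\mathrm{Hed}_\Psi$ with $\Psi(p)=\sum_e\sqrt{Np_e}$ satisfies*
$$R_T\le2\sqrt{3T\ln N}+13\sqrt{NT/M}.$$

**Proof** We verify the conditions of Lemma 1 with $V=2$, $\Gamma=3\ln N$ and $W=19N$.

Step 1: we have $2D_\Psi=\sum_e\sqrt{Np_e}(1-z_e)^2$ and $\sum_e\sqrt{p_e/N}\le1$. By (2) and (3), $\Psi$ is $2$-stable.

Step 2: we use the standard exponential estimate for the height of a random search tree. On axis $k$, give each interval weight $2^{\text{depth}}$, where its depth is the number of splits in its ancestry. Let $Y_k$ be the total weight after all $n$ points.

Given the relative order of the earlier points on this axis, point $s$ falls in each of the $s$ intervals with probability $1/s$ (see Lemma 1 of Anonymous, 2024). A split replaces weight $w$ by total weight $4w$. Thus
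$$\mathbb EY_k=\prod_{s=1}^n(1+3/s)\le(n+1)^3.$$
Every cell has $1/\pi_e\le\prod_kY_k$, so Jensen's inequality gives $\Gamma=3\ln N$.

Step 3: since $\Psi\ge0$ and $\Psi_0\le N$, it remains to prove $\mathbb E\Delta\le18\beta N$. If $d>n+1$, then (1) bounds the decrease caused by point $s$ by
$$\beta\sqrt{N(s+1)^d}\le\beta Ne^{-(n-s)/2}.$$
These terms sum to less than $3\beta N$. Assume from now on that $d\le n+1$.

Let $p$ be the minimizer just before point $s$ is released, and let $\lambda$ be its Lagrange multiplier. Then $\Phi=\lambda+\sum_eh_e(p_e)$, where $p_e$ minimizes
$$h_e(x)=(\hat L(e)-\lambda)x+\frac x\eta\ln\frac x{\pi_e}-\beta\sqrt{Nx}$$
over $x\ge0$.

Suppose that $e$ is cut into $k_e$ cells. Each has the corresponding function $\tilde h_e(x)=h_e(x)+\eta^{-1}x\ln k_e$, whose minimizer $x$ is at most $p_e$. At this minimizer,
$$k_e\tilde h_e(x)=h_e(k_ex)-\beta(k_e-\sqrt{k_e})\sqrt{Nx}\ge h_e(p_e)-\beta(k_e-1)\sqrt{Np_e}.$$
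The new value of $\Phi$ is at least $\lambda+\sum_ek_e\min\tilde h_e$. Its decrease is therefore at most $\beta\sum_e(k_e-1)\sqrt{Np_e}$.

Let $S_k$ be the set of cells crossed by the new hyperplane on axis $k$. If $e$ belongs to $\sigma_e$ of these sets, then $k_e-1=2^{\sigma_e}-1\le\sigma_e2^{\sigma_e-1}$. Each other axis has one cut interval and $s-1$ uncut ones, so $\sum_{e\in S_k}4^{\sigma_e-1}=(s+3)^{d-1}$. By Cauchy–Schwarz, the decrease is at most
$$\beta\sqrt N\,(s+3)^{(d-1)/2}\sum_{k=1}^d\sqrt{p(S_k)}.$$

Let $\mu_1,\dots,\mu_s$ be the probabilities of the current intervals on axis $k$. Given the past, Cauchy–Schwarz bounds the expectation of $\sqrt{p(S_k)}$ by $(\sum_a\mu_a^2)^{1/2}$. The $\mu_a$ are the spacings of $s-1$ uniform points, so
$$\mathbb E\sum_a\mu_a^2=\frac2{s+1}\le\frac4{s+3}.$$
Points that are never released cost nothing. Consequently,
$$\mathbb E\Delta\le2\beta d\sqrt N\sum_{s=1}^n(s+3)^{d/2-1}\le4\beta\sqrt N(n+4)^{d/2}\le4e^{3/2}\beta N\le18\beta N.\qquad■$$

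## 5. Adversarial Branching Experts

We now drop the geometry. Put $\Lambda=1+\log_2(\Pi/N)$. Call a split *deep* if its children have share less than $1/N$. Let $\nu_e$ count the deep splits in the ancestry of $e$, and put $w_e=\max\{1,N\pi_e\}$. Define
$$\Psi(p)=\sum_e\Big[w_e\,g(Np_e/w_e)-\frac{\nu_e}\Lambda Np_e\Big].\tag{7}$$

**Theorem 7** *For adversarial branching, $\mathrm{Hed}_\Psi$ with potential (7) satisfies*
$$R_T\le2\sqrt{T\ln\Pi}+4\sqrt{\frac{NT}M\big(3+\ln(1+\Lambda)\big)}.$$

**Proof** We have $\sum_e(p_e+1/N)\le2$. Lemma 2, (2) and (3) therefore show that $\Psi$ is $4$-stable.

Consider a split of $e$ into $k$ children. If it is not deep, each child has weight $w_e/k$ and count $\nu_e$. Jensen's inequality gives $\Psi'(q)\le\Psi(\bar q)$.

If the split is deep, each child has weight $1$. Writing $q_1,\dots,q_k$ for their probabilities,
$$\Psi'(q)-\Psi(\bar q)=\sum_{a=1}^k\big[g(Nq_a)-Nq_a/\Lambda\big]-w_e\,g(N\bar q_e/w_e).$$
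Since $g$ is increasing and concave with $g(0)=0$, the subtracted term is at least $g(Nq_1)$. The function $g(x)-x/\Lambda$ is maximized at $x=1/(e^{1/\Lambda}-1)\le\Lambda$, where it equals $\ln(1+x)$. The difference is thus at most $(k-1)\ln(1+\Lambda)$. The numbers $k-1$ sum to at most $N-1$ over all splits, so (1) gives $\Delta/\beta\le N\ln(1+\Lambda)$.

If $\nu_e\ge1$, then $1/\Pi\le\pi_e<2^{1-\nu_e}/N$. Hence $\nu_e\le\Lambda$ for every $e$, and $\Psi(\delta_e)\ge-N$. Finally, $\Psi_0=2N\ln2$. Apply Lemma 1 with $\Gamma=\ln\Pi$ and $W=N(3+\ln(1+\Lambda))$. ■

## 6. Lower Bound

Below, $c$ denotes a positive absolute constant. We use two known facts about $K\ge2$ fixed experts and $\tau$ rounds.

- **(F1)** If $M\le K\le\tau$, every learner has regret at least $c\sqrt{K\tau/M}$ against some oblivious environment (Seldin et al., 2014).
- **(F2)** If all losses are independent fair bits and $\tau\ge\log_2K$, the best expert has expected loss at most $\tau/2-c\sqrt{\tau\ln K}$. This is the standard estimate for binomial maxima; see Orabona and Pál (2015).

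The next construction makes the learner divide its observations among experts of $S$ different age scales.

**Lemma 8** *Let $Q=2^S$ with $S\ge46$, and let $T\ge KQS$. Starting from $K\ge1$ experts, an environment that makes $Q-1$ binary splits among the descendants of each can force*
$$R_T\ge c\sqrt{KQST/M}.$$

**Proof** By giving zero loss in at most half the rounds, we may assume that $T=Q\tau\ge KQS$ for an integer $\tau$. Divide time into $Q$ epochs of length $\tau$, and set
$$\rho=\frac1{2S},\qquad h=\Big\lceil\frac{128T}{KQS}\Big\rceil,\qquad\varepsilon=\frac1{16\sqrt{2Mh}}.$$

Step 1: the splits. Each initial expert founds a *family*, in which it has the name $1$. At the start of epoch $a\ge2$, an expert named $\operatorname{par}(a)<a$ splits in each family. One child keeps that name, and the other is named $a$.

A *block* $b$ consists of a family and a dyadic subinterval of $\{1,\dots,Q\}$ of length $2k_b\ge2$. Its *candidates* $C_b$ are the experts of that family whose names lie in the first half. Its *window* $W_b$ consists of the rounds of the epochs in the second half. The sets $C_b\times W_b$ are disjoint. There are fewer than $KQ$ blocks, and
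$$|W_b|=k_b\tau,\qquad\sum_bk_b=KQS/2.$$

Draw independent marks $Z_b$. Each $a\in C_b$ has probability $\rho/k_b$, and otherwise $Z_b=0$. Call $b$ *marked* if $Z_b\ne0$. If a marked block of the family ends at $a-1$, let $\operatorname{par}(a)=Z_b$ for the largest such block. Otherwise let $\operatorname{par}(a)=a-1$. In particular, $Z_b$ affects no split until its window has ended.

Step 2: the lineages. Call a marked block *maximal* if it lies in no larger marked block. We claim that each family has a lineage, determined by the marks, that occupies $Z_b$ throughout $W_b$ for every maximal block $b$ of that family.

In an epoch $a$ covered by no marked block, the lineage occupies expert $a$. Now consider a maximal block $b=[s,s']$. For $s<a\le s'$, every dyadic block ending at $a-1$ lies within $b$, so $\operatorname{par}(a)\ge s$. The ancestry of $Z_b$ therefore passes through expert $s$ in epoch $s$. The lineage follows this ancestry and then stays on $Z_b$ through epoch $s'$.

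By the definition of $\operatorname{par}$, the expert born just after a maximal block or an uncovered epoch is a child of the lineage's current expert. These pieces therefore join into a lineage. Let $\gamma$ be this lineage in an independent, uniformly chosen family.

Step 3: the losses. For $a\in C_b$, the *load* of $(b,a)$ starts at zero. During $W_b$, it increases by $1$ whenever $a$ is observed and by a further $M$ whenever $a$ is played. Let $U_{b,a}$ be its final value. By disjointness,
$$\sum_{b,a}U_{b,a}\le2MT.$$

Call $a$ *good* in round $t\in W_b$ if $Z_b=a$ and the load of $(b,a)$ before that round is less than $Mh$. Given the marks and the past, losses are independent bits. Their mean is $1/2-\varepsilon$ for good experts and $1/2$ for all others. Within one window, a good expert is observed at most $Mh$ times and played at most $h$ times.

The learner's expected number of good plays is therefore at most
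$$h\rho KQ\le\frac{129T}{2S^2}\le\frac T{32}.\tag{8}$$

Step 4: the advantage is rarely withdrawn. Fix the learner's randomness and all marks except $Z_b$. Compare $Z_b=0$ with $Z_b=a$ up to the end of $W_b$. The splits agree, and the conditional laws of the observations differ for at most $Mh$ bits. Each such bit contributes relative entropy $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$.

By the chain rule and Pinsker's inequality, the total variation distance is at most $\varepsilon\sqrt{2Mh}=1/16$. Averaging over the fixed variables preserves this bound. Since $\mathbb P(Z_b=0)\ge1/2$, Markov's inequality gives
$$\mathbb P(U_{b,a}\ge Mh\mid Z_b=a)\le\frac{2\,\mathbb EU_{b,a}}{Mh}+\frac1{16}.$$

Each block is maximal with probability at least $\rho(1-\rho)^{S-1}\ge\rho/2$. If $b$ is maximal and $U_{b,Z_b}<Mh$, its family's lineage is good throughout $W_b$. The expected number of rounds in which $\gamma$ is good is thus at least
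$$\begin{aligned}\frac\rho{2K}\sum_b|W_b|-\frac{\rho\tau}K\sum_{b,a}\Big(\frac{2\,\mathbb EU_{b,a}}{Mh}+\frac1{16}\Big)&\ge\frac T8-\frac{2T^2}{KQSh}-\frac T{64}\\&\ge\frac{3T}{32}.\end{aligned}$$
Together with (8), this gives $R_T\ge\varepsilon T/16\ge c\sqrt{KQST/M}$. ■

**Theorem 9** *Let $1\le M\le N$ and $T\ge N\log_2N$. Each bound in Theorems 5, 6 and 7 is minimax optimal up to an absolute constant.*

**Proof** It suffices to force each term separately.

In all three classes, the environment can create $N$ experts in the first round. For adversarial branching it uses a single split, so all shares equal $1/N$. Facts (F1) and (F2) give the lower bounds $c\sqrt{NT/M}$ and $c\sqrt{T\ln N}$. This settles Theorem 6.

Next, divide time into $k$ phases of length $\lfloor T/k\rfloor$, and let all losses be independent fair bits. At the start of each phase, split the current favourite in two. The child with smaller loss during that phase becomes the next favourite. By (F2), the resulting lineage gains $c\sqrt{kT}$ over any learner. Take $k=m$ for adversarial partitions and $k=\lfloor\log_2\Pi\rfloor\le N-1$ for adversarial branching. If hyperplanes must arrive $d$ at a time through a point, use $n$ phases with $2^d$ children each. This gives $c\sqrt{dnT}$.

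For the remaining term of Theorem 5, cut only an axis with $n_k=n_*$. Every sequence of binary splits can be realized by cutting intervals. Lemma 8 with $K=1$ and $S=\lfloor\log_2n_*\rfloor$ gives $c\sqrt{Tn_*\ln n_*/M}$. If $S<46$, this term is already covered by (F1).

For the remaining term of Theorem 7, take $S=\lfloor\log_2\Lambda\rfloor$. Again (F1) suffices if $S<46$. Otherwise, note that $Q=2^S\le\Lambda\le N$, and create $K=\lfloor N/Q\rfloor$ experts with equal shares. The environment of Lemma 8 then creates between $N/2$ and $N$ experts in total. Every share is at least $2^{1-Q}/K\ge1/\Pi$. The lemma gives $R_T\ge c\sqrt{NT\ln(1+\Lambda)/M}$. ■

Only Lemma 8 uses losses that react to the learner. In particular, the first two rows of the table are also the minimax rates against oblivious environments.

**Next Steps:**

1. When $\Pi$ is polynomial in $N$, is the factor $\sqrt{\ln\ln N}$ in Theorem 7 necessary against oblivious losses?
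2. Can the learner attain Theorem 5 without knowing the numbers of cuts and without solving a convex program in every round?
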